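# One Teacher Is Enough: Self-Distillation Learns Every View of Multi-View Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study self-distillation in the multi-view model of Allen-Zhu and Li, which has $k$ classes and in which a fraction $\mu=1/\mathsf{poly}(k)$ of the data shows only one of the two views of its class. A single network has test error about $0.5\mu$ in this model. The known guarantee for self-distillation is $0.26\mu$ and requires balanced views. To make the error negligible, earlier work distills from an ensemble.

We prove that one teacher and one round of distillation already give test error $e^{-\Omega(\log^2 k)}$, with no balance assumption. The student has polylogarithmic width, starts from random initialization, and runs gradient descent on the usual untruncated sum of a soft-label loss and a hard-label loss. We determine, up to a constant factor, the smallest hard-label weight for which this happens. Below it the error stays at $(\frac12\pm o(1))\mu$. The gain is not an implicit ensemble: the student may reuse the teacher's random seed, and it succeeds on data where polynomially large ensembles fail. The main tool is a transfer law, by which the student learns every view with the teacher's strength plus a bonus proportional to the hard-label weight.

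# 1 Introduction

Knowledge distillation [7] trains a student network on the soft labels of a teacher. It often helps even when the teacher is one network of the same kind, trained on the same data [6]. This case is called *self-distillation*.

Allen-Zhu and Li [1] explained this through feature learning. In their multi-view model each class has two features, or *views*. A two-layer network trained on hard labels learns one view per class, selected by its random initialization, and so fails on half of the single-view data. An ensemble collects all the views, and distillation passes them to one network. With a single teacher, they show that the student obtains the teacher's views together with its own. Two independent choices cover three quarters of the views, which leads to their error bound $0.26\mu$. We know of no later improvement of this bound.

Most other analyses of self-distillation keep the features fixed. They treat kernel or linear models [2, 4, 5, 9, 10], where no view can be missed during training and recovered afterwards. Within the multi-view model, later work obtains better single models by augmenting the inputs [3, 8]. This leaves open the following.

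> **Our question:**
> Is a student limited to the views that its teacher, or its own hard-label training, would have found? Or can it learn *all* views from one imperfect teacher and the original training set?

## 1.1 Our Theoretical Results at a High Level

We keep the data distribution, the network and the initialization of [1], and prove the following.

- (One teacher gives negligible error): a student distilled from one single model has perfect training accuracy and test error $e^{-\Omega(\log^2k)}$.
- (The hard-label weight has a threshold): if this weight is a constant factor below what our guarantee requires, the error is $(\frac12\pm o(1))\mu$. In particular, soft labels alone give no gain.
- (Self-distillation can beat ensemble): for every constant $D$ there is a multi-view distribution on which ensembles of $k^D$ networks of width $k$ still have error at least $(\frac12-o(1))\mu$. Any one of these networks is a sufficient teacher.
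- (The teacher is needed): with uniform soft labels in its place, the same algorithm can have test error at least $\frac12-o(1)$.

| | teachers | student's update | needs balanced views | test error |
|---|---|---|---|---|
| [1, Theorem 1] | none | gradient descent | no | about $0.5\mu$ |
| [1, Theorem 3] | $\mathsf{polylog}(k)$ | truncated, one-sided | no | negligible at 90% of iterates |
| [1, Theorem 4] | one | truncated, one-sided | yes | $\le 0.26\mu$ |
| **Theorem 1** | **one** | **gradient descent** | **no** | $e^{-\Omega(\log^2k)}$ |

**Scope.** Our teacher may have any width up to $k$. Our student has polylogarithmic width, as in [1, Theorem 3], whereas [1, Theorem 4] also allows wide students. So for a narrow teacher we obtain self-distillation with identical architectures, and for a wide teacher we obtain a smaller student. We either rescale the teacher by a polylogarithmic factor, a freedom also used in [1], or apply the temperature to both loss terms. The properties of the trained teacher are quoted from [1]. Everything about the student is proved here.

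# 2 Our Methodology and Intuition

## 2.1 Why One Loss Is Not Enough

With hard labels only, the first view to be learned makes the loss on its class small, and the second view stops receiving gradient. This is the lottery of [1], an instance of gradient starvation [11]. With soft labels only, the student copies the teacher, including the views that the teacher lacks.

## 2.2 Our Approach: The Teacher Holds Each View in Place

Here is an informal calculation. Let $\Psi_v$ and $\Phi_v$ be the strengths with which the teacher and the student respond to a view $v$ of class $i$. This view appears in the samples of class $i$, a $1/k$ fraction of the data. It also appears, more weakly, in about an $s/k$ fraction of the samples of other classes, where $s\gg1$. Give the hard-label loss a small weight $\beta$. Two forces then act on $\Phi_v$.

- The hard labels push it up at a rate of about $\beta/k$. They push *both* views of the class.
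- At high temperature the soft-label loss compares logits [7], with weight $1/k$ per logit. It pulls $\Phi_v$ towards $\Psi_v$ at a rate of about $\frac sk\cdot\frac1k(\Phi_v-\Psi_v)$.

The second force comes almost entirely from samples of other classes, and *these almost never contain both views of class $i$*. Learning one view therefore does not cancel the push on the other. Each view settles separately at

$$\Phi_v\approx\Psi_v+\Theta(\beta k/s).$$

A view that the teacher missed now has positive strength. If this bonus exceeds the interference from other classes, single-view data are classified correctly. If it is smaller than the teacher's margin, multi-view data remain correct.

## 2.3 Significance of Our Technique

The idea that a non-vanishing gradient lets a lagging feature catch up is not ours. It underlies the logit penalty of Pezeshki et al. [11] and the analysis of Midpoint Mixup by Chidambaram et al. [3]. The latter is the closest result outside [1]. It shows that both views are learned in a simplified model in which the two view strengths have a fixed sum and there are no single-view data. Distillation has also been interpreted as label smoothing [14]. The value of mixing hard and soft labels has been analyzed for fixed features [2, 5] and for language models [13].

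What we add is the decoupling of the views through the off-class logits, and the resulting transfer law. It needs no assumption on how the two view strengths are related. We organize the error terms by an induction modeled on that of [1], but replace the race between views by a barrier argument.

# 3 Problem Setup

The number of classes $k$ is sufficiently large. "W.h.p." means with probability $1-e^{-\Omega(\log^2k)}$, and $\widetilde O$ hides powers of $\log k$. We write $a=b\pm e$ for $|a-b|\le e$. Numbered references to [1] follow its arXiv version 2.

## 3.1 Data Distribution and Notations

Class $i\in[k]$ has views $\mathcal V_i=\{v_{i,1},v_{i,2}\}$. The $2k$ vectors of $\mathcal V=\bigcup_i\mathcal V_i$ are orthonormal in $\mathbb R^d$. For $v\in\mathcal V_i$, let $\bar v$ be the other view of class $i$. Let $C_p,c_0,C_0$ be positive constants.

**Definition 3.1** (data, from [1]). A sample $(X,y)\sim\mathcal D$, with $X=(x_1,\dots,x_P)$, is generated as follows.

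1. The label $y$ is uniform. The set $\mathcal V(X)$ contains $\mathcal V_y$, and contains each other view independently with probability $s/k$.
2. The views $v\in\mathcal V(X)$ receive disjoint sets $\mathcal P_v(X)$ of $C_p$ patches each. For $p\in\mathcal P_v(X)$,
$$x_p=z_pv+\sum_{u\in\mathcal V}\alpha_{p,u}u+\xi_p,\qquad z_p\ge0,\quad\alpha_{p,u}\in[0,\gamma],\quad\xi_p\sim\mathcal N(0,\sigma_p^2I).$$
The remaining *background* patches have the same form with $z_p=0$ and $\xi_p\sim\mathcal N(0,\frac{\gamma^2k^2}{d}I)$. The Gaussian noises are independent.
3. Put $Z_v(X)=\sum_{p\in\mathcal P_v(X)}z_p$, which is $0$ if $v\notin\mathcal V(X)$.
   - With probability $1-\mu$ the sample is *multi-view*. Then $Z_v\in[1,C_0]$ for $v\in\mathcal V_y$, and $Z_v\in[c_0,0.4]$ for the other views present.
   - With probability $\mu$ it is *single-view*. A uniformly chosen *visible* view $v\in\mathcal V_y$ has $Z_v\in[1,C_0]$, while $Z_{\bar v}\in[\rho,C_0\rho]$. The other views present have $Z_u\in[c_0\Gamma,\Gamma]$.

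The training set $\mathcal Z$ consists of $N$ independent samples, and $\mathbb E_{\mathcal Z}$ is the average over it.

The coefficients $z_p$ and $\alpha_{p,u}$ are otherwise arbitrary. For multi-view data, [1] also asks that $Z_v$ has mass $1/\mathsf{polylog}(k)$ near the endpoints $1$ and $0.4$, respectively. We use this only through Fact 3.3.

**Parameter 3.2.** We take $P=k^2$, $\gamma=k^{-1.5}$, $\rho\le k^{-0.01}$ and $\log^2k\le s\le k^{0.2}$. Both $\Gamma$ and the threshold $\varrho$ below are $1/\mathsf{polylog}(k)$ and tend to zero. Where [1] leaves exponents unspecified, we need
$$\sigma_p\sqrt d\le\log^{-3}k,\qquad d\ge k^{14},\qquad k^5\le N\le\mathsf{poly}(k),\qquad 1/\mathsf{poly}(k)\le\mu\le k^{-3}.$$

## 3.2 Learner Network

Let $\phi$ be the smoothed ReLU of [1], given by $\phi(0)=0$ and $\phi'(z)=\min\{1,([z]^+/\varrho)^3\}$. Note that $|\phi(z)-[z]^+|\le\varrho$. A network of width $m$ computes
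$$F_i(X)=\sum_{r\in[m]}\sum_{p\in[P]}\phi(\langle w_{i,r},x_p\rangle).$$
Its initial weights are i.i.d. $\mathcal N(0,\sigma_0^2I)$ with $\sigma_0=k^{-1/2}$, independent of $\mathcal Z$. Its test error is
$$\mathrm{err}(F)=\Pr_{\mathcal D}[\exists j\ne y:F_j(X)\ge F_y(X)].$$

**Single models.** A *single model* is a network of width $m_G\in[\mathsf{polylog}(k),k]$ trained on the hard labels of $\mathcal Z$ under the hypotheses of [1, Theorem 1]. For $v\in\mathcal V_i$, put $\Lambda_v=\max_r[\langle w^{(0)}_{i,r},v\rangle]^+$. Let $S_v$ be the average of $\mathbb 1_{y=i}\sum_{p\in\mathcal P_v(X)}z_p^4$ over the multi-view training samples. The lottery winners are
$$\mathcal M=\big\{v:\ \Lambda_v\ge\Lambda_{\bar v}\,(S_{\bar v}/S_v)^{1/2}\,(1+\log^{-2}m_G)\big\}.\tag{3.1}$$

**Fact 3.3** ([1, Theorem 1 as restated in Appendix D, Theorem C.2, Claim C.9]). *There are $B_*=\mathsf{polylog}(k)$, $\zeta_*=1/\mathsf{polylog}(k)$ and a constant $c_*>0$ such that w.h.p. a single model $F$ admits strengths $\Psi_v\in[0,B_*]$ with the following properties.*

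*(a) On every multi-view training sample, and w.h.p. on a fresh sample, $F_i(X)=\sum_{v\in\mathcal V_i}\Psi_vZ_v(X)\pm\zeta_*$ for all $i$.*

*(b) On every multi-view training sample with no view of class $i$, we have $F_i(X)\le k^{-1/2}$.*

*(c) The totals $\Psi_i=\sum_{v\in\mathcal V_i}\Psi_v$ satisfy $\Psi_i\ge0.4\Psi_j+c_*\log k$ for all $i,j$.*

*(d) $\mathcal M$ has at most one view per class, $|\mathcal M|\ge(1-o(1))k$, and $\Psi_{\bar v}\le\zeta_*$ for $v\in\mathcal M$.*

Here $\Psi_v$ is the sum of $[\langle w_{i,r},v\rangle]^+$ over the $O(\log^5k)$ winning neurons of class $i$. The error $\zeta_*$ is dominated by the smoothing of these neurons, so it shrinks with $\varrho$. Item (b) follows by summing [1, Induction Hypothesis B.3b,c] over neurons and patches, which gives $\widetilde O(m_Gsk^{-2})$.

**Training a student.** Let $\mathbf{logit}^\tau_i(F,X)=e^{F_i(X)/\tau}/\sum_je^{F_j(X)/\tau}$ be the ordinary softmax at temperature $\tau$. Given a teacher $G$, the student runs gradient descent with step size $\eta$, from random initialization, on
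$$L(F)=\mathbb E_{\mathcal Z}\Big[-\tau^2\sum_i\mathbf{logit}^\tau_i(G,X)\log\mathbf{logit}^\tau_i(F,X)-\beta\tau_0\log\mathbf{logit}^{\tau_0}_y(F,X)\Big].\tag{3.2}$$
For $\tau_0=1$ this is the loss of Hinton, Vinyals and Dean [7]. For $\tau_0=\tau$ it is a multiple of the cross-entropy against a mixture of the soft and hard labels.

We always assume $0<\eta\le1$ and $1\le\tau,\tau_0\le\mathsf{polylog}(k)$. We write $F^{(t)}$ for the student at iteration $t$, and set
$$\beta=\frac{\delta s}{k}\ \ (\delta\ge0),\qquad T_0=\frac{k^3}{\eta s},\qquad T_1=k^{0.04}\,T_0.$$

# 4 Main Theorems and Explanations

Let $F^{[1]},\dots,F^{[K]}$ be independently initialized single models, with $1\le K\le\mathsf{poly}(k)$. The teacher is
$$G=\frac{\Xi}{K}\sum_\ell F^{[\ell]},\qquad 1/\mathsf{polylog}(k)\le\Xi\le1.\tag{4.1}$$
Self-distillation is the case $K=1$. The teacher's strengths are $\Psi_v=\frac\Xi K\sum_\ell\Psi_v^{[\ell]}$, and we put $B=\max_v\Psi_v\le\Xi B_*$. Below, $c$ and $C$ are sufficiently small and sufficiently large positive constants, which may differ between statements.

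**Parameter 4.1.** For Theorems 1–3 we order the polylogarithmic quantities as follows.

1. $\Gamma B_*=O(1)$ and $\zeta_*\le\Gamma$.
2. $s\ge(\log k)/\Gamma$, and the student's width satisfies $\log^2k\le m\le\Xi\Gamma/\varrho$.
3. $B\le c\min\{\tau,\tau_0\log k\}$.

Item 1 makes explicit an ordering used in [1, (C.3) and Section D.1]. Item 2 holds for any given polylogarithmic width $m\ge\log^2 k$ once $s$ and $1/\varrho$ are large enough polylogarithms. Item 3 is a choice of temperatures.

**Theorem 1** (self-distillation). *Let $G$ be the teacher (4.1), where $K=1$ is allowed. Suppose*
$$C\,\Gamma B\le\delta\le c\,\Xi\log k.$$
*Then w.h.p., for every iteration $t\in[T_0,T_1]$:*

- *(no training error): $F_y^{(t)}(X)>F_j^{(t)}(X)$ for all $(X,y)\in\mathcal Z$ and all $j\ne y$.*
- *(negligible test error): $\mathrm{err}(F^{(t)})\le e^{-\Omega(\log^2k)}$.*

*The student's initialization need not be independent of the teacher's.*

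**Example.** Since $\Gamma B=O(\Xi)$, the choice $\delta=\Xi\sqrt{\log k}$ always lies in the required range. One may use the loss of [7], with $\tau_0=1$, $\tau=\log k$ and $\Xi=1/B_*$. One may also leave the teacher unscaled, with $\Xi=1$ and $\tau=\tau_0=B_*\log k$.

The lower bound on $\delta$ is optimal up to its constant.

**Theorem 2** (threshold). *Let $K=1$ and $0\le\delta\le c\,\Gamma B$. Then w.h.p., for every $t\in[T_0,T_1]$,*
$$\mathrm{err}(F^{(t)})=\big(\tfrac12\pm o(1)\big)\mu.$$

Take $\tau_0=1$. Each term of (3.2) alone then gives error about $\mu/2$: the hard-label term by [1, Theorem 1], and the soft-label term by Theorem 2. Their sum gives negligible error.

## 4.1 Self-Distillation Is More Than Implicit Ensemble

Call $\mathcal D$ *$\lambda$-unbalanced* if, on the multi-view data of each class $i$, the mean of $\sum_{p\in\mathcal P_v(X)}z_p^4$ is at least $\lambda$ times as large for $v=v_{i,1}$ as for $v=v_{i,2}$. Every constant $\lambda$ occurs. For instance, put each view's weight on one patch, with $Z_{v_{i,2}}=1$ and $Z_{v_{i,1}}$ uniform on $[1,C_0]$ for a large $C_0$.

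**Theorem 3** (ensemble lower bound). *Let $\mathcal D$ be $\lambda$-unbalanced and let $K\le m_G^{D}$, for constants $0\le D<\lambda-1$. Then w.h.p. the ensemble (4.1) has $\mathrm{err}(G)\ge(\frac12-o(1))\mu$.*

For $m_G=k$, even polynomially many seeds almost never find the weaker view. Theorem 1 finds it with one teacher and no new seed.

## 4.2 The Transfer Law

Theorems 1 and 2 follow from a statement about general teachers. It uses neither Fact 3.3 nor Parameter 4.1.

**Definition 4.2.** Let $\Psi\in[0,B]^{\mathcal V}$. A map $G$ with nonnegative outputs is a *$(\Psi,\zeta)$-teacher* if, for every multi-view training sample and every $i$:

- $G_i(X)=\sum_{v\in\mathcal V_i}\Psi_vZ_v(X)\pm\zeta$;
- $G_i(X)\le k^{-1/2}$ when $\mathcal V_i\cap\mathcal V(X)=\varnothing$.

For $v\in\mathcal V_i$, the student's strength is $\Phi_v^{(t)}=\sum_r[\langle w^{(t)}_{i,r},v\rangle]^+$. With expectations over multi-view data, let
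$$A_v=\mathbb E[Z_v\mid y=i],\qquad Q_v=\mathbb E\big[Z_v^2\mid\mathcal V_i\cap\mathcal V(X)=\{v\}\big].$$
Both are $\Theta(1)$.

**Theorem 4** (transfer law). *Let $m\ge\log^2k$, put*
$$\varepsilon=\zeta+m\varrho+(1/s+\varrho^3)B,$$
*and suppose $B+\delta+\varepsilon\le c\min\{\tau,\tau_0\log k\}$. W.h.p. over $\mathcal Z$ and the student's initialization, the following hold for every $(\Psi,\zeta)$-teacher and every $t\in[T_0,T_1]$.*

- *(function approximation): on every training sample, and w.h.p. on a fresh sample, $F_i^{(t)}(X)=\sum_{v\in\mathcal V_i}\Phi^{(t)}_vZ_v(X)\pm O(\varepsilon)$ for all $i$.*
- *(every view gets a bonus): for all $v\in\mathcal V$,*
$$c\delta-C\varepsilon\le\Phi_v^{(t)}-\Psi_v\le C(\delta+\varepsilon).$$
- *(exact bonus): if also $\varepsilon=o(\delta)$ and $B+\delta=o(\tau)$, then $\Phi^{(t)}_v-\Psi_v=(1\pm o(1))\,\delta A_v/Q_v$.*

The bonus can differ between classes, so on its own it is not a good classifier. The teacher supplies the calibration between classes.

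**Corollary 4.3** (label smoothing is not enough). *There is a distribution as in Definition 3.1 with the following property. Let $G\equiv0$, so that the soft labels are uniform. Suppose $m\ge\log^2k$, $m\varrho=o(\delta)$ and $\delta=o(\min\{\tau,\tau_0\log k\})$, as in the Example. Then w.h.p. $\mathrm{err}(F^{(t)})\ge\frac12-o(1)$ for all $t\in[T_0,T_1]$.*

**Roadmap.** Appendices A and B prove Theorem 4. Appendix C derives the other results.

# 5 Discussion: What the Teacher Is For

In our analysis the soft labels have two roles. They pass on what the teacher has learned, and they prevent a learned view from absorbing the gradient of the hard labels. The second role lets the student find views that no teacher has found. It also means that one round achieves the whole gain in this model. This agrees with the observation of Pham et al. [12] that further rounds do not keep improving accuracy, although in their experiments ensembles remain the stronger method.

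We do not treat students of polynomial width, where many neurons can remain in the smoothed part of the activation. We also do not treat an unscaled teacher with $\tau_0=1$, where the hard-label loss saturates, or iterations beyond $T_1$.

# Appendix: Complete Proofs

# A Transfer Law: Proof Plan and Induction Hypothesis

In Appendices A and B we assume the hypotheses of Theorem 4. They imply $m,B,\delta\le\widetilde O(1)$ and $\varepsilon\ge\varrho=1/\mathsf{polylog}(k)$. Put
$$\bar\eta=\frac{\eta s}{k^2}\le k^{-1.8},\qquad\Delta_v^{(t)}=\Phi_v^{(t)}-\Psi_v,\qquad H=B+2C_1^2(\delta+\varepsilon).$$
Thus $T_0=k/\bar\eta$ and $T_1=k^{1.04}/\bar\eta$.

The constant $C_1\ge1$ is fixed in Claim B.6. The constants in $O(\cdot)$ and $\Theta(\cdot)$ up to that point depend only on $C_p,c_0,C_0$, and not on $C_1$. We choose $c$ after $C_1$, and then take $k$ large.

The gradient step for (3.2) is
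$$w_{i,r}^{(t+1)}=w_{i,r}^{(t)}+\eta\,\mathbb E_{\mathcal Z}\Big[R_i\sum_p\phi'(\langle w^{(t)}_{i,r},x_p\rangle)\,x_p\Big],\tag{A.1}$$
with residual
$$R_i=\tau\big(\mathbf{logit}^\tau_i(G,X)-\mathbf{logit}^\tau_i(F^{(t)},X)\big)+\beta\big(\mathbb 1_{y=i}-\mathbf{logit}_i^{\tau_0}(F^{(t)},X)\big).$$
On every sample, $|R_i|\le\tau+\beta=\widetilde O(1)$.

**Induction Hypothesis A.1.** *For all $i\in[k]$ and $r\in[m]$:*

*(a) $|\langle w^{(t)}_{i,r},u\rangle|\le k^{-0.45}$ for $u\in\mathcal V\setminus\mathcal V_i$;*

*(b) $\langle w^{(t)}_{i,r},v\rangle\ge-1$ for $v\in\mathcal V_i$;*

*(c) $\Delta_v^{(t)}\le2C_1^2(\delta+\varepsilon)$ for $v\in\mathcal V_i$.*

Item (c) gives $\Phi_v^{(t)}\le H$ and $|\Delta_v^{(t)}|\le H$.

**Intuition.** Under this hypothesis, output $i$ responds only to the views of class $i$. All neurons with correlation at least $\sigma_0$ with $v$ then move up when $\Delta_v$ is too small, and down when it is too large. This traps $\Delta_v$, and we never need to know which neuron carries the view.

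# B Transfer Law: Technical Proofs

## B.1 Randomness and Noise

The *frequency* of an event is the fraction of training samples that are multi-view and satisfy it. We write $\mathbb E_{\mathrm m}[f]=\mathbb E_{\mathcal Z}[f\cdot\mathbb 1_{\text{multi-view}}]$.

**Claim B.1.** *W.h.p. the following hold for all $i$, all $v\in\mathcal V_i$ and all $u\in\mathcal V\setminus\mathcal V_i$.*

*(a) Every training sample has $|\mathcal V(X)|\le5s$. At most a $2k^{-3}$ fraction of them are single-view.*

*(b) The events $y=i$ and $\mathcal V_i\cap\mathcal V(X)=\{v\}$ have frequencies $\Theta(1/k)$ and $\Theta(s/k)$. Moreover,*
$$\mathbb E_{\mathrm m}[\mathbb 1_{y=i}Z_v]=(1\pm o(1))\frac{A_v}k,\qquad\mathbb E_{\mathrm m}[\mathbb 1_{\mathcal V_i\cap\mathcal V(X)=\{v\}}Z_v^2]=(1\pm o(1))\frac{sQ_v}k.$$
*The event $\mathcal V_i\subseteq\mathcal V(X)$ has frequency $O(1/k)$.*

*(c) The event $u\in\mathcal V(X)$ has frequency $O(s/k)$. Its intersections with $y=i$ and with $\mathcal V_i\cap\mathcal V(X)\ne\varnothing$ have frequencies $O(s/k^2)$ and $O(s^2/k^2)$.*

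*(d) Every training noise vector $\xi$ has norm at most $2\log^{-3}k$, and at most $2k^{-1/2}$ on background patches. Its inner product with any view, or with any other training noise vector, is at most $d^{-1/2}\log k$ in absolute value.*

*(e) Every initial weight $w$ has $\|w\|\le1.5\sigma_0\sqrt d$. Also $|\langle w,b\rangle|\le\sigma_0\|b\|\log k$ whenever $b$ is a view or a training noise vector.*

*(f) Some $r$ has $\langle w_{i,r}^{(0)},v\rangle\ge\sigma_0$.*

*Proof.* The mean of $|\mathcal V(X)|$ is at most $2s+2$, and $s\ge\log^2k$. The events in (b) and (c) have probabilities of the stated orders by Definition 3.1, where we use $s^2\le k$. Since $N\ge k^5$ and $Z_v=\Theta(1)$ when $v$ is present in a multi-view sample, Chernoff bounds give (a)–(c). Gaussian tail bounds give (d) and (e). For a given $v$, item (f) fails with probability at most $0.85^m$. A union bound over $\mathsf{poly}(k)$ events completes the proof. □

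We condition on these events. The rest of the training analysis is deterministic, so the teacher may depend on $\mathcal Z$ and on the student's initialization.

Call a sample *good* at iteration $t$ if $|\mathcal V(X)|\le5s$ and, for all $i,r$,
$$|\langle w_{i,r}^{(t)},\xi_p\rangle|\le\begin{cases}3\sigma_0/\log^2k&\text{on patches that carry a view,}\\3(\log k)/k&\text{on background patches.}\end{cases}$$

**Claim B.2** (noise correlation). *For every $t\le T_1$, all training samples are good, and a fresh sample is good w.h.p.*

*Proof.* Fix a training noise vector $\xi$. By Claim B.1d and $2k\gamma\le1$, its inner product is $O(1)$ with its own patch and $\widetilde O(d^{-1/2})$ with every other training patch. By (A.1), one step changes $\langle w_{i,r},\xi\rangle$ by at most
$$\eta\,\widetilde O(1/N+P/\sqrt d)=\eta\,\widetilde O(k^{-5}).$$
As $\eta T_1\le k^{3.04}$, the total change is $\widetilde O(k^{-1.96})$. With Claim B.1a,d,e this proves the first statement.

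Training patches have norm $O(1)$, so each weight moves by at most $\widetilde O(\eta T_1P)=\widetilde O(k^{5.04})$. Since $\sigma_0\sqrt d\ge k^{6.5}$, we get $\|w_{i,r}^{(t)}\|\le2\sigma_0\sqrt d$. For a fresh sample, $\langle w^{(t)}_{i,r},\xi_p\rangle$ is therefore Gaussian with standard deviation at most $2\sigma_0/\log^3k$ or $2/k$ in the two cases. Tail bounds and a union bound give the second statement. □

## B.2 Function Approximation and Gradient Calculations

In this subsection, Induction Hypothesis A.1 holds at an iteration $t\le T_1$, and we drop the superscript. A patch is *foreign* to class $i$ if it lies in no $\mathcal P_v(X)$ with $v\in\mathcal V_i$.

**Claim B.3** (function approximation). *Let $X$ be good and let $w=w_{i,r}$.*

*(a) For every view $u$ and every $p\in\mathcal P_u(X)$, we have $\langle w,x_p\rangle=z_p\langle w,u\rangle\pm\sigma_0/\log k$.*

*(b) On each foreign patch, $\phi'(\langle w,x_p\rangle)\le\widetilde O(k^{-1.35})$. The sum over all foreign patches is $\widetilde O(k^{-0.85})$. Hence $\sum_p\phi'(\langle w,x_p\rangle)=O(1)$.*

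*(c) $F_i(X)=\sum_{v\in\mathcal V_i}\Phi_vZ_v(X)\pm O(m\varrho)$. If $X$ has no view of class $i$, then $F_i(X)\le k^{-1/2}$.*

*Proof.* The terms $\alpha_{p,u}u$ contribute at most $\gamma(2k\cdot k^{-0.45}+\widetilde O(1))\le3k^{-0.95}$ to $|\langle w,x_p\rangle|$. Since $X$ is good, (a) follows.

There are $O(s)$ foreign patches that carry a view, and on them $|\langle w,x_p\rangle|=O(k^{-0.45})$. There are at most $k^2$ background patches, and on them $|\langle w,x_p\rangle|=O(k^{-0.95})$. Now $\phi'(z)\le\widetilde O(|z|^3)$ gives (b).

Similarly, $\phi(z)\le\widetilde O(z^4)$ shows that the foreign patches contribute $\widetilde O(k^{-1.6})$ to $F_i(X)$. For $p\in\mathcal P_v(X)$ with $v\in\mathcal V_i$, item (a) gives $\phi(\langle w,x_p\rangle)=z_p[\langle w,v\rangle]^+\pm2\varrho$. Summing over $p$ and $r$ proves (c). □

**Claim B.4** (residual). *On every multi-view training sample and for every $i$, there is $\kappa\in[1,e]$ such that*
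$$kR_i=\delta s\,\mathbb 1_{y=i}-\kappa\sum_{v\in\mathcal V_i}\Delta_vZ_v\pm O(\varepsilon).\tag{B.1}$$
*If $H=o(\tau)$, then $\kappa=1+o(1)$. Furthermore,*
$$|R_i|\le\begin{cases}O(sH/k)&\text{if }y=i,\\O(H/k)&\text{if }y\ne i,\\\widetilde O(k^{-1.5})&\text{if }\mathcal V_i\cap\mathcal V(X)=\varnothing.\end{cases}\tag{B.2}$$

*Proof.* By Claim B.3c and Definition 4.2, all $F_j(X)$ and $G_j(X)$ lie in $[0,O(H)]$. If $c$ is small enough in terms of $C_1$, they are at most $\min\{\tau,\,0.3\,\tau_0\log k\}$. For all but $5s$ indices $j$, both are at most $k^{-1/2}$.

Hence both softmax denominators at temperature $\tau$ equal $k(1+O(k^{-1/2}))$. It follows that
$$k\tau\big(\mathbf{logit}_i^\tau(G,X)-\mathbf{logit}_i^\tau(F,X)\big)=\tau\big(e^{G_i/\tau}-e^{F_i/\tau}\big)\pm\widetilde O(k^{-1/2}).$$
By the mean value theorem the main term is $\kappa(G_i-F_i)$, with $1\le\kappa\le e^{\max\{F_i,G_i\}/\tau}$.

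The denominator at temperature $\tau_0$ is at least $k$. So $\mathbf{logit}^{\tau_0}_i(F,X)\le k^{-0.7}$, and $k\beta\cdot k^{-0.7}=\delta sk^{-0.7}=\widetilde O(k^{-1/2})$. Altogether,
$$kR_i=\delta s\,\mathbb 1_{y=i}+\kappa(G_i-F_i)\pm\widetilde O(k^{-1/2}).$$
Substituting Claim B.3c and Definition 4.2 gives (B.1) and (B.2). □

For a neuron $w=w_{i,r}$ and a view $u$, define
$$D_u(X)=\sum_{p\in\mathcal P_u(X)}\phi'(\langle w,x_p\rangle)\,z_p,$$
which is zero if $u\notin\mathcal V(X)$.

**Claim B.5** (one step). *For every view $u$, the next step changes $\langle w,u\rangle$ by*
$$\eta\,\mathbb E_{\mathcal Z}[R_iD_u]\pm O(\gamma\bar\eta H).\tag{B.3}$$
*The change is at most $\sigma_0$ in absolute value. It is at most $\widetilde O(k^{-1.5}\bar\eta)$ in absolute value if $u\notin\mathcal V_i$, or if $u\in\mathcal V_i$ and $\langle w,u\rangle\le0$.*

*Proof.* Split the training set into multi-view samples with $y=i$, other multi-view samples with a view of class $i$, the remaining multi-view samples, and single-view samples. Claim B.1, Claim B.3b and (B.2) give
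$$\mathbb E_{\mathcal Z}\Big[|R_i|\sum_p\phi'(\langle w,x_p\rangle)\Big]\le O\Big(\frac1k\cdot\frac{sH}k\Big)+O\Big(\frac sk\cdot\frac Hk\Big)+\widetilde O(k^{-2.35})+\widetilde O(k^{-3})=O\Big(\frac{sH}{k^2}\Big).$$
Also $\langle x_p,u\rangle=z_p\mathbb 1_{p\in\mathcal P_u(X)}\pm2\gamma$. Inserting this in (A.1) proves (B.3), and bounds the change by $O(\bar\eta H)\le\sigma_0$. The error term of (B.3) is $\widetilde O(k^{-1.5}\bar\eta)$, so it remains to bound its main term in the last two cases.

If $u\notin\mathcal V_i$, then $D_u\le\widetilde O(k^{-1.35})$. By the same split and Claim B.1c,
$$\mathbb E_{\mathcal Z}[|R_i|\mathbb 1_{u\in\mathcal V(X)}]\le\widetilde O\Big(\frac s{k^2}\cdot\frac sk+\frac{s^2}{k^2}\cdot\frac1k+\frac sk\cdot k^{-1.5}+k^{-3}\Big)=\widetilde O\Big(k^{-0.5}\frac s{k^2}\Big).$$
The main term is therefore $\widetilde O(k^{-1.85}\bar\eta)$.

If $u\in\mathcal V_i$ and $\langle w,u\rangle\le0$, then Claim B.3a gives $D_u\le O(\phi'(\sigma_0))=\widetilde O(k^{-1.5})$. The same split gives $\mathbb E_{\mathcal Z}[|R_i|\mathbb 1_{u\in\mathcal V(X)}]=O(sH/k^2)$. The main term is $\widetilde O(k^{-1.5}\bar\eta)$. □

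The next claim is the rigorous form of the calculation in Section 2.2.

**Claim B.6** (drift). *There is $C_1\ge1$, depending only on $C_p,c_0,C_0$, such that the following holds. If $v\in\mathcal V_i$ and $a=\langle w_{i,r},v\rangle\ge\sigma_0$, then the next step changes $a$ by*
$$\bar\eta\,\phi'(a)\,\big(\lambda_1\delta-\lambda_2\Delta_v\pm C_1\varepsilon\big)\qquad\text{for some }\lambda_1,\lambda_2\in[1/C_1,C_1].\tag{B.4}$$
*If also $H=o(\tau)$ and $a\ge\omega\varrho$ with $\omega\to\infty$, then $\lambda_1=(1\pm o(1))A_v$ and $\lambda_2=(1\pm o(1))Q_v$.*

*Proof.* By Claim B.3a, every pre-activation on $\mathcal P_v(X)$ is at most $(C_0+1)a$. Since $\phi'(\theta z)\le\theta^3\phi'(z)$ for $\theta\ge1$, we have $D_v=O(\phi'(a))$ on all training samples.

A multi-view sample containing $v$ has a patch in $\mathcal P_v(X)$ with $z_p\ge c_0/C_p$. The pre-activation there is at least $z_pa/2$. So $D_v=\Theta(\phi'(a))$ on these samples.

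We evaluate $\mathbb E_{\mathcal Z}[R_iD_v]$ in units of $\frac s{k^2}\phi'(a)$, using (B.1) and Claim B.1b. Four groups of samples contain $v$.

- *Multi-view, $y=i$.* These contribute $\lambda_1'\delta\pm O(H/s)$, where
$$\lambda_1'=k\,\mathbb E_{\mathrm m}[\mathbb 1_{y=i}D_v]/\phi'(a)=\Theta(1).$$
- *Multi-view, $\mathcal V_i\cap\mathcal V(X)=\{v\}$.* Here $y\ne i$ and $Z_{\bar v}=0$. These contribute $-\lambda_2\Delta_v\pm O(\varepsilon)$, where
$$\lambda_2=\tfrac ks\,\mathbb E_{\mathrm m}[\mathbb 1_{\mathcal V_i\cap\mathcal V(X)=\{v\}}\,\kappa Z_vD_v]/\phi'(a)=\Theta(1).$$
- *Multi-view, $y\ne i$, both views present.* The frequency is $O(1/k)$ and $|R_i|=O(H/k)$. These contribute $\pm O(H/s)$.
- *Single-view.* These contribute at most $\widetilde O(1/k)\le\varepsilon$ in absolute value.

Next, $\gamma=\sigma_0^3=\varrho^3\phi'(\sigma_0)\le\varrho^3\phi'(a)$. So the error term of (B.3) is $\bar\eta\phi'(a)\cdot O(\varrho^3H)$. The total error inside the bracket of (B.4) is
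$$O\big(\varepsilon+(1/s+\varrho^3)H\big)\le O(\varepsilon)+o(1)\cdot(\delta+\varepsilon),$$
by the definitions of $\varepsilon$ and $H$. Here $C_1$ appears only inside the $o(1)$. We absorb $o(1)\delta$ by taking $\lambda_1=\lambda_1'\pm o(1)$. This proves (B.4) with a constant that depends only on the data constants.

Finally suppose $a\ge\omega\varrho$. Patches with $z_p\ge2/\omega$ have pre-activation at least $\varrho$, where $\phi'=1$. Thus $D_v=Z_v\pm O(1/\omega)$, while $\phi'(a)=1$ and $\kappa=1+o(1)$. Claim B.1b gives the stated values of $\lambda_1$ and $\lambda_2$. □

## B.3 A Barrier Lemma

**Lemma B.7.** *Let $a_1^{(t)},\dots,a_m^{(t)}$, for $t_0\le t\le t_1$, be real sequences whose steps are at most $\theta$ in absolute value. Put $\Phi^{(t)}=\sum_r[a_r^{(t)}]^+$. Call $r$ active at time $t$ if $a_r^{(t)}\ge\theta$.*

*(a) Suppose $\Phi^{(t_0)}\le U$, and no active coordinate increases in a step that starts with $\Phi>U$. Then $\Phi^{(t)}\le U+3m\theta$ throughout.*

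*(b) Suppose $\Phi^{(t_0)}\ge L$, and no active coordinate decreases in a step that starts with $\Phi<L$. Then $\Phi^{(t)}\ge L-2m\theta$ throughout.*

*Proof.* (a) Suppose $\Phi^{(t)}>U$, and let $t'<t$ be the last time with $\Phi^{(t')}\le U$. Then $\Phi^{(t'+1)}\le U+m\theta$. From $t'+1$ to $t$, the quantity $\max\{a_r,2\theta\}$ never increases. Hence $[a_r^{(t)}]^+\le[a_r^{(t'+1)}]^++2\theta$. Sum over $r$.

(b) Suppose $\Phi^{(t)}<L$, and let $t'<t$ be the last time with $\Phi^{(t')}\ge L$. Then $\Phi^{(t'+1)}\ge L-m\theta$. The coordinates active at $t'+1$ do not decrease up to time $t$. The others contribute at most $m\theta$ to $\Phi^{(t'+1)}$. □

## B.4 Putting All Together

**Lemma B.8.** *Induction Hypothesis A.1 holds for all $t\le T_1$.*

*Proof.* At $t=0$ it follows from Claim B.1e, which also gives $\Phi_v^{(0)}\le m\sigma_0\log k\le\varepsilon$. Suppose it holds before iteration $t$.

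For (a), Claim B.5 gives
$$|\langle w_{i,r}^{(t)},u\rangle|\le\sigma_0\log k+T_1\cdot\widetilde O(k^{-1.5}\bar\eta)=\widetilde O(k^{-0.46})\le k^{-0.45}.$$

For (b), any period during which $\langle w_{i,r},v\rangle\le0$ starts at a value of at least $-\sigma_0\log k$. By Claim B.5, the total change during the period is $\widetilde O(k^{-0.46})$.

For (c), let $U=\Psi_v+C_1^2(\delta+\varepsilon)$. When $\Phi_v>U$, the bracket in (B.4) is negative. Lemma B.7a with $\theta=\sigma_0$ gives $\Phi_v^{(t)}\le U+3m\sigma_0\le U+\varepsilon$. □

*Proof of Theorem 4.* The function approximation follows from Claim B.2, Claim B.3c and Lemma B.8. The upper bound on the bonus is Induction Hypothesis A.1c.

**Lower bound.** Fix $v\in\mathcal V_i$ and let $L=\Psi_v+\delta/C_1^2-2C_1^2\varepsilon$. When $\Phi_v<L$, the bracket in (B.4) is at least
$$\delta/C_1-(\delta/C_1-2C_1\varepsilon)-C_1\varepsilon\ge\varepsilon.$$

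Follow the neuron of Claim B.1f. Until $\Phi_v$ first reaches $L$, its correlation $a$ gains at least $\bar\eta\varepsilon\phi'(a)$ per step. Since $a/\phi'(a)=\max\{\varrho^3/a^2,\,a\}$, it spends at most
$$1+\frac{4^{-j}\varrho^3k+2^j\sigma_0}{\bar\eta\varepsilon}$$
steps in $[2^j\sigma_0,2^{j+1}\sigma_0)$. During this time $a\le\Phi_v<L\le B+\delta$. Summing over $j$ and using $\varepsilon\ge\varrho$, we see that $\Phi_v$ reaches $L$ within
$$O(\varrho^2k/\bar\eta)+\widetilde O(1/\bar\eta)\le T_0/2$$
steps. From then on, Lemma B.7b with $\theta=\sigma_0$ gives $\Phi_v\ge L-\varepsilon$. Therefore
$$\delta/C_1^2-3C_1^2\varepsilon\le\Delta_v^{(t)}\le2C_1^2(\delta+\varepsilon)\qquad\text{for }t\in[T_0/2,T_1].\tag{B.5}$$

**Exact bonus.** Let $\omega=\sqrt{\delta/\varepsilon}\to\infty$, $\theta=\omega\varrho$ and $\Delta^*=\delta A_v/Q_v$. Then $m\theta\le\omega\varepsilon=o(\delta)$. By the last part of Claim B.6 there is $\nu=o(1)$ with the following property. For every neuron with $a\ge\theta$, the bracket in (B.4) is negative when $\Delta_v>(1+\nu)\Delta^*$, and is at least $\varepsilon$ when $\Delta_v<(1-\nu)\Delta^*$.

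Lemma B.7a, started at time $0$, gives $\Delta_v^{(t)}\le(1+\nu)\Delta^*+3m\theta$.

At time $\lceil T_0/2\rceil$, (B.5) gives $\Phi_v>m\theta$, so some neuron has $a\ge\theta$. This neuron gains at least $\bar\eta\varepsilon$ per step until $\Delta_v\ge(1-\nu)\Delta^*$. That takes $\widetilde O(1/\bar\eta)$ steps, so it happens before $T_0$. Afterwards, Lemma B.7b gives $\Delta_v^{(t)}\ge(1-\nu)\Delta^*-2m\theta$. ∎

# C Proofs of the Main Theorems

## C.1 Proof of Theorem 1

By a union bound, Fact 3.3 holds for all $K$ single models. Hence $G$ is a $(\Psi,\Xi\zeta_*)$-teacher, and its class totals satisfy
$$\Psi_i\ge0.4\Psi_j+c_*\Xi\log k.\tag{C.1}$$
In particular $B\ge\frac12c_*\Xi\log k$. Parameter 4.1 gives $\varrho\le\Gamma/\log^2k$ and
$$\varepsilon\le2\Xi\Gamma+(\Gamma/\log k+\varrho^3)B=o(\Gamma B),\qquad\Gamma B=O(\Xi).\tag{C.2}$$

For now assume only $0\le\delta\le c\,\Xi\log k$. For small $c$ we have $2C_1^2(\delta+\varepsilon)\le B$. So Theorem 4 applies, and $\Phi_v\le2B$ for all $v$. Fix $t\in[T_0,T_1]$ and a sample on which the function approximation holds.

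**Multi-view samples.** We have $Z_v\ge1$ on $\mathcal V_y$ and $Z_v\le0.4$ elsewhere. By (B.5), (C.1) and (C.2), for $j\ne y$ and small $c$,
$$F_y-F_j\ge\Psi_y-0.4\Psi_j-O(\delta+\varepsilon)\ge c_*\Xi\log k-O(\delta+\varepsilon)>0.\tag{C.3}$$

**Single-view samples.** For $j\ne y$,
$$F_j\le4\Gamma B+O(\varepsilon)\le5\Gamma B.\tag{C.4}$$
If $v$ is the visible view, then $F_y\ge\Phi_v-O(\varepsilon)\ge\delta/C_1^2-o(\Gamma B)$. This exceeds $5\Gamma B$ once $\delta\ge6C_1^2\,\Gamma B$.

The function approximation holds on all training samples, and on a fresh sample with probability $1-e^{-\Omega(\log^2k)}$. This proves both items. We only intersected the events of Fact 3.3 and Theorem 4, so no independence between the initializations was used. ∎

## C.2 Proof of Theorem 2

Here $\delta=O(\Xi)$, so (C.1)–(C.4) still hold. By (C.3), multi-view data contribute $e^{-\Omega(\log^2k)}=o(\mu)$ to the error.

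Let $v\in\mathcal M$. By Fact 3.3d, $\Psi_{\bar v}\le\varepsilon$. By (C.1), every class total is at least $0.4B$. So (B.5) gives
$$\Phi_v\ge0.3B,\qquad\Phi_{\bar v}\le O(\delta+\varepsilon).$$
With probability $1-o(1)$, the class of a fresh single-view sample has a view $v\in\mathcal M$. Its visible view is then $v$ or $\bar v$ with equal probability.

If $v$ is visible, then w.h.p. $F_y\ge0.3B-O(\varepsilon)>5\Gamma B$. The prediction is correct by (C.4).

If $\bar v$ is visible, then w.h.p.
$$F_y\le C_0\Phi_{\bar v}+2C_0\rho B+O(\varepsilon)=O(\delta)+o(\Gamma B).$$
Except with probability $(1-s/k)^{k/2}\le e^{-s/2}$, the sample also contains a view in $\mathcal M$ of some class $j\ne y$. Then $F_j\ge0.3c_0\Gamma B-O(\varepsilon)$. This exceeds $F_y$ when $\delta\le c\,\Gamma B$ and $c$ is small.

Thus the error on single-view data is $\frac12\pm o(1)$. ∎

## C.3 Proof of Theorem 3

Scaling does not change predictions, so let $\Xi=1$. By Chernoff bounds, w.h.p. $S_{v_{i,1}}\ge(\lambda-o(1))S_{v_{i,2}}$ for all $i$. Fix such a training set. By (3.1), $v_{i,1}\notin\mathcal M$ implies $\Lambda_{v_{i,2}}^2>(\lambda-o(1))\Lambda_{v_{i,1}}^2$.

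Choose a constant $b<1$ with $b\lambda>D+1$. Gaussian tail bounds give
$$\Pr\big[\Lambda_{v_{i,1}}^2<2b\sigma_0^2\log m_G\big]\le\exp\big(-m_G^{1-b-o(1)}\big),$$
$$\Pr\big[\Lambda_{v_{i,2}}^2>2b(\lambda-o(1))\sigma_0^2\log m_G\big]\le m_G^{1-b\lambda+o(1)}.$$
Both bounds are $o(1/K)$. So with probability $1-o(1)$, the view $v_{i,1}$ wins in all $K$ models. Call such a class *unanimous*. Given $\mathcal Z$, these events are independent over $i$, so w.h.p. $(1-o(1))k$ classes are unanimous.

For a unanimous class, Fact 3.3c,d gives $\Psi_{v_{i,2}}\le\zeta_*$ and $\Psi_{v_{i,1}}\ge c_*\log k-\zeta_*$.

With probability $(\frac12-o(1))\mu$, a fresh sample is single-view, has a unanimous label $y$, and has visible view $v_{y,2}$. By Fact 3.3a for all $K$ models, w.h.p. it satisfies
$$G_y\le C_0\zeta_*+C_0\rho B_*+\zeta_*=O(\Gamma).$$
W.h.p. it also contains $v_{j,1}$ for some unanimous class $j\ne y$. Then
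$$G_j\ge c_0\Gamma(c_*\log k-\zeta_*)-\zeta_*=\Omega(\Gamma\log k)>G_y.\qquad∎$$

## C.4 Proof of Corollary 4.3

On multi-view data, let every view of a class other than $y$ have $Z_v=0.4$ when present. Let both views of class $y$ have $Z_v=1$ if $y\le k/2$, and $Z_v$ uniform on $[1,11]$ if $y>k/2$. Then $Q_v=0.16$, and $A_v$ is $1$ or $6$ respectively.

The map $G\equiv0$ is a $(0,0)$-teacher, with $B=0$ and $\varepsilon=m\varrho$. Theorem 4 gives $\Phi_v=(1\pm o(1))\,\delta A_v/0.16$.

A fresh multi-view sample with $y\le k/2$ therefore has $F_y=(2\pm o(1))\,\delta/0.16$ w.h.p. It also contains, w.h.p., a view of some class $j>k/2$, and then $F_j\ge(2.4-o(1))\,\delta/0.16>F_y$. Such samples have probability $\frac12-o(1)$. ∎
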